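\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newproof{pf}{Proof}

\newcommand{\mean}[1]{\mathcal{E}\left\{ #1 \right\}}
\newcommand{\prob}[1]{\mathcal{P}\left\{ #1 \right\}}

\begin{document}

\begin{frontmatter}

\title{Moment stability limits for zero convergent linear platoons with lossy communication channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many moments of the tracking errors can remain bounded in a platoon that is subject to Bernoulli data loss and whose leader makes a speed step. Each follower is a finite-dimensional linear system that learns the position of its predecessor only through the lossy link. It is also zero convergent: behind a ramp, the mean and variance of its error tend to zero. Let $p$ be the success probability, let $\Lambda=\log(1/(1-p))$, and let $\tau$ bound the sum of the time constants of the mean dynamics of a follower. If the gains depend only on the current packet, every moment of order above $23\tau\Lambda$ is unbounded already at the first follower. One bit of loss memory removes this obstruction at each fixed vehicle. However, for independent links and any finite loss memory, the moments of order at least $500\tau\Lambda$ grow exponentially along the string, whatever the time headway. Conversely, for integrator plants, headways $h\ge(1+\delta)/p$ and sufficiently large $\tau/h$, a three-state strategy bounds the moment of order $\gamma(\delta)\tau\Lambda$ uniformly in time, platoon length and spatial correlation of the losses. In this range the best attainable order is therefore $\tau\Lambda$, up to constant factors.
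\end{abstract}

\begin{keyword}
Moment stability; vehicle platoons; lossy channels; fundamental limitations.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a predecessor-following platoon, each vehicle regulates its distance to the vehicle ahead. The tracking errors should vanish at cruise speed, and they should not be amplified along the string. The second requirement is called string stability. For identical linear vehicles with constant spacing the two requirements conflict \cite{seiler2004}. The usual remedy is a time headway, which makes the desired distance grow with speed.

When positions are sent over lossy links, each follower also needs a strategy to compensate for missing data. Gordon, Vargas and Peters compared such strategies numerically in \cite{gordon2021}. In \cite{gordon2022} they studied mean square stability (MSS) for the whole class of linear loops with multiplicative Bernoulli channels, allowing heterogeneous vehicles and spatially correlated losses. Their analysis separates the strategies that leave a stationary error variance from the \emph{zero convergent} ones, which they recommend. They also propose that stochastic string stability should constrain both the mean and the variance.

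Related work has likewise concentrated on low-order statistics. Mean and covariance dynamics are analyzed in \cite{qin2017}. The design in \cite{acciani} makes the mean string stable and then minimizes the variance. Necessary and sufficient conditions for string stability of both statistics over additive noise channels are given in \cite{vargas2024}. Sufficient conditions for bounding expected signal norms are obtained in \cite{maass2024} for packet loss and in \cite{aguilera2026} for random delays. The probability of a large spacing error, however, is governed by high moments. A variance bound only guarantees that an error exceeds $t$ with probability $O(t^{-2})$.

Heavy tails are a known effect of multiplicative noise, going back to Kesten \cite{kesten1973}. See \cite{smithbamieh} for an account aimed at control. For lossy links, the closest results we know concern Kalman filtering of unstable plants \cite{mo2012,pezzutto2019}, where the error grows exponentially during an outage and a power-law tail results. A vehicle has no exponentially unstable mode, and its predecessor may be moving along an exact ramp. One could thus hope that a good strategy, or a large headway, extends the guarantees of \cite{gordon2022} to all moments.

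In this paper we show that zero convergence rules this out, and we determine the order of the best possible extension. Followers are linear and finite-dimensional, and have no measurement of the predecessor other than the lossy link. The leader makes a speed step. Write $\Lambda=\log(1/(1-p))$, and let $\tau$ bound the sum of the time constants of the mean dynamics of a follower. Our contributions are the following.
\begin{itemize}
\item For every zero convergent strategy in the class of \cite{gordon2022}, the error of the first follower has unbounded moments of all orders $q>23\tau\Lambda$.
\item We enlarge the class by letting the gains depend on finitely many past losses. Each fixed vehicle can then have all its moments bounded. Nevertheless, for independent links and $q\ge500\tau\Lambda$, the $q$-th moment grows at least exponentially along the string. This holds for heterogeneous platoons and arbitrary headways.
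\item For integrator plants with a common success probability, $h\ge(1+\delta)/p$ and sufficiently large $\tau/h$, we construct a three-state strategy in the class of \cite{gordon2022} that attains $q=\gamma(\delta)\tau\Lambda$. The bound is uniform in the platoon length and in the spatial correlation. Both limits above thus have the correct dependence on $\tau$ and $p$.
\end{itemize}

Section 2 describes the platoon and Section 3 its mean response under outages. Section 4 contains the limits and the matching design. Section 5 examines the hypotheses through examples, and Section 6 concludes. The lemmas are proved in the appendix.

\subsection{Notation and preliminaries}
We write $\rho(\cdot)$ for the spectral radius, $\mean{\cdot}$ for expectation and $\prob{\cdot}$ for probability. For a random signal $x$, we set $\mu_x=\mean{x}$ and $\bar x=x-\mu_x$. Moment orders satisfy $q\ge1$ unless stated otherwise, and $\|X\|_q=\mean{|X|^q}^{1/q}$. By H\"older's inequality, every event $\mathcal A$ of positive probability satisfies
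\begin{equation}\label{eq:holder}
|\mean{X\mid\mathcal A}|\le\|X\|_q\,\prob{\mathcal A}^{-1/q}.
\end{equation}
Time intervals consist of integers. The coefficient of $w^l$ in a power series $\Phi$ is denoted by $\Phi[l]$.

\section{Platooning setup}

\subsection{Platoon with data loss}
The leader has index $0$ and the followers have indices $1,\dots,N$. We denote by $y_i(k)$ the displacement of vehicle $i$ from its rest position, with $y_i(k)=0$ for $k\le0$. For a time headway $h_i>0$, the tracking error is
\begin{equation}\label{eq:zeta}
\zeta_i(k)=y_{i-1}(k)-(1+h_i)y_i(k)+h_iy_i(k-1).
\end{equation}
The \emph{unit ramp} is the trajectory $\max\{k,0\}$, that is, a unit speed step. Follower $i$ receives $y_{i-1}(k)$ if $\theta_i(k)=1$, and receives nothing if $\theta_i(k)=0$.

\begin{assumption}\label{ass:channel}
The vectors $(\theta_1(k),\dots,\theta_N(k))$, $k\in\mathbb Z$, are independent and identically distributed, with $p_i=\prob{\theta_i(k)=1}\in(0,1)$.
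\end{assumption}
The entries of each vector may be correlated. When they are mutually independent we speak of \emph{independent links}. We set $\Lambda_i=\log(1/(1-p_i))$, so that $L$ prescribed losses on link $i$ have probability $e^{-\Lambda_iL}$.

\subsection{Compensation strategies}
\begin{assumption}\label{ass:strategy}
There is an integer $D\ge0$, called the loss memory, such that each follower, including its plant, controller and compensator, has a finite-dimensional description
\begin{equation}\label{eq:model}
x_i(k+1)=A_i(\vartheta_i(k))\,x_i(k)+\theta_i(k)\,b_i(\vartheta_i(k))\,y_{i-1}(k),\qquad y_i(k)=c_ix_i(k),
\end{equation}
with $x_i(0)=0$ and $\vartheta_i(k)=(\theta_i(k-D),\dots,\theta_i(k))$.
\end{assumption}
Both assumptions hold throughout, except in the last example of Section 5. The loops of \cite{gordon2022} have the form $x(k+1)=Ax(k)+B\theta(k)v(k)$ with $v=C_vx+D_vy_{i-1}$. They correspond to $D=0$, $A(\theta)=A+\theta BC_v$ and $b=BD_v$. The case $D\ge1$ allows gains scheduled on a finite loss history, as in the estimators of \cite{smithseiler}.

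For zero input, stack the vectors $\mean{x_i(k)\,\mathbf 1[(\theta_i(k-D),\dots,\theta_i(k-1))=\omega]}$, $\omega\in\{0,1\}^D$, into $\mathbf m_i(k)$. Since $\theta_i(k)$ is independent of the past,
\begin{equation}\label{eq:alpha}
\mathbf m_i(k+1)=\alpha_i\mathbf m_i(k)
\end{equation}
for a constant matrix $\alpha_i$ of size $n_i=2^D\dim x_i$. For $D=0$ this is the matrix $\alpha_i=(1-p_i)A_i(0)+p_iA_i(1)$ used in \cite{gordon2022}.

\begin{definition}
Follower $i$ is zero convergent if $\rho(\alpha_i)<1$ and $\mean{\zeta_i(k)^2}\to0$ when $y_{i-1}$ is the unit ramp. Its total time constant is
\begin{equation}\label{eq:tau}
\tau_i=\sum_{\lambda}\frac1{|1-\lambda|},
\end{equation}
where the sum runs over the eigenvalues of $\alpha_i$, counted with multiplicity.
\end{definition}
Section 4 of \cite{gordon2022} obtains zero convergence from spectral radius conditions together with double zeros at $z=1$ of two transfer functions. Each term in \eqref{eq:tau} exceeds $1/2$, so
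\begin{equation}\label{eq:taubounds}
\max\{D,1/2\}\le\tau_i\le\frac{n_i}{1-\rho(\alpha_i)}.
\end{equation}

\subsection{Problem statement}
We ask for which $q$ a platoon of zero convergent followers with $\tau_i\le\tau$ can keep $\|\zeta_i(k)\|_q$ bounded uniformly in $i$, $k$ and $N$. We also consider the largest error produced by one maneuver.

\begin{definition}
For an infinite string whose leader follows the unit ramp, let $Z=\sup_{i,k}|\zeta_i(k)|$. The tail exponent of the string is $\kappa=\sup\{q\ge0:\mean{Z^q}<\infty\}$.
\end{definition}
If $q>\kappa$, then $\prob{Z>t}\ge t^{-q}$ for arbitrarily large $t$. A finite $\kappa$ therefore excludes every tail bound that decays faster than all powers of $t$.

\section{Mean response under outages}

Consider one follower and drop its index. By \eqref{eq:model}, its response to an input $u$ is $y(k)=\sum_{t<k}K(k,t)u(t)$, where
\[
K(k,t)=cA(\vartheta(k-1))\cdots A(\vartheta(t+1))\,\theta(t)\,b(\vartheta(t))
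\]
depends only on $\theta(t-D),\dots,\theta(k-1)$. For integers $L,a\ge0$ define
\begin{align}
\Phi_L(w)&=\sum_{l\ge1}w^l\,\mean{K(L,-l)\mid\theta=0\text{ on }[0,L)},\\
\Psi_a(w)&=\sum_{l\ge1}w^l\,\mean{K(a+l,a)\mid\theta=0\text{ on }[-D,0)},
\end{align}
and let $\Psi_a=0$ for $a<0$. Thus $\Phi_L$ describes the position $L$ steps into an outage, and $\Psi_a$ describes the response to a sample sent $a$ steps after a long outage has ended.

\begin{lemma}\label{lem:outage}
A zero convergent follower has the following properties.
\begin{enumerate}
\item Behind the unit ramp, the signal $\tilde y(k)=y(k)-(k-h)$, $k\ge0$, satisfies $\|\tilde y(k)\|_2\to0$ and $\sup_k\|\tilde y(k)\|_q\le\max\{h,\sup_k\|\zeta(k)\|_q\}$.
\item Each $\Phi_L$ and each $\Psi_a$ is a polynomial of degree at most $n$ divided by $\det(I-w\alpha)$.
\item $\Phi_L(1)=1$, $\Phi_L'(1)=h-L$, and $\Psi_a=\Phi_0$ for $a\ge D$.
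\end{enumerate}
\end{lemma}
\begin{pf}
See \ref{app:outage}.
\end{pf}

The identity $\Phi_L'(1)=h-L$ says that a zero convergent follower must extrapolate through outages of any length. It is a constraint at $w=1$, whereas moment bounds give information inside the unit disc. The two are connected by a rational form of the classical Bernstein--Walsh inequality \cite{walsh}.

\begin{lemma}\label{lem:walsh}
Let $R(w)=P(w)/\prod_{j=1}^n(1-\lambda_jw)$, where $|\lambda_j|<1$ and $P$ is a polynomial of degree at most $n+d$ for an integer $d\ge0$. Then, for every $s>0$,
\[
|R(1)|\le\exp\Big(sd+2s\sum_{j=1}^n\frac1{|1-\lambda_j|}\Big)\max_{|w|=e^{-s}}|R(w)|.
\]
\end{lemma}
\begin{pf}
See \ref{app:walsh}.
\end{pf}

\section{Moment stability limits}

\subsection{Strategies without loss memory}

\begin{theorem}\label{thm:first}
Let $D=0$, let the first follower be zero convergent, and let the leader follow the unit ramp. Then $\sup_k\|\zeta_1(k)\|_q=\infty$ for every $q>23\,\tau_1\Lambda_1$.
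\end{theorem}
\begin{pf}
Drop the vehicle index and write $A_0=A(0)$, $A_1=A(1)$. The states $x$ such that $c\Pi x=0$ for every finite product $\Pi$ of $A_0$ and $A_1$, including the empty product, form a common invariant subspace. Passing to the quotient preserves the output and only removes eigenvalues of $\alpha$. We may therefore assume that this subspace is zero.

Let $\xi_0=(I-\alpha)^{-1}pb$ and $\xi_1=-(I-\alpha)^{-1}\xi_0$. The mean state is
\[
\mu_x(k)=k\xi_0+\xi_1-\alpha^k\xi_1 .
\]
Since $\|\tilde y(k)\|_2\to0$, we have $c\xi_0=1$ and $c\xi_1=-h$. Now condition on $\theta(k)=1$, or on $\theta(k)=0$, followed by a fixed finite loss pattern with matrix product $\Pi$. The probabilities of these two events do not depend on $k$. By \eqref{eq:holder}, both conditional means of $\tilde y$ at the end of the pattern tend to zero. Subtracting them gives $c\Pi[(A_1-A_0)\mu_x(k)+bk]\to0$. As $\Pi$ is arbitrary, $(A_1-A_0)\xi_0=-b$ and $(A_1-A_0)\xi_1=0$. Together with $\alpha=A_0+p(A_1-A_0)$, this yields
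\[
A_0\xi_0=\xi_0,\qquad A_1\xi_0+b=\xi_0,\qquad A_0\xi_1=A_1\xi_1=\xi_1+\xi_0 .
\]
Hence $k\xi_0+\xi_1$ solves the state equation for every loss sequence, and
\begin{equation}\label{eq:product}
\tilde y(k)=-cA_{\theta(k-1)}\cdots A_{\theta(0)}\xi_1,\qquad (I-\alpha)^{-1}(A_0^L-I)\xi_1=-L\xi_1 .
\end{equation}

Suppose that $\sup_k\|\zeta(k)\|_q<\infty$. By Lemma \ref{lem:outage}, $M=\sup_k\|\tilde y(k)\|_q$ is finite. Condition on $J$ successive outages of lengths $L_j\ge0$, the $j$-th being followed by $l_j\ge0$ unconstrained steps. Then \eqref{eq:holder} and \eqref{eq:product} give
\begin{equation}\label{eq:words}
\big|c\,\alpha^{l_J}A_0^{L_J}\cdots\alpha^{l_1}A_0^{L_1}\xi_1\big|\le Me^{\Lambda(L_1+\dots+L_J)/q}.
\end{equation}
For an integer $L\ge1$ define
\[
R(w)=c\big[w(I-w\alpha)^{-1}(A_0^L-I)\big]^J\xi_1 .
\]
Expand each resolvent, and use \eqref{eq:words} and $\sum_{l\ge1}e^{-sl}\le1/s$. This gives $|R(w)|\le M[(1+e^{\Lambda L/q})/s]^J$ on $|w|=e^{-s}$. On the other hand, $|R(1)|=hL^J$ by \eqref{eq:product}. The function $R$ is a polynomial of degree at most $nJ$ divided by $\det(I-w\alpha)^J$. Lemma \ref{lem:walsh} with $d=0$ and $s=1/(2\tau)$ shows that
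\[
hL^J\le M\big[2e\tau(1+e^{\Lambda L/q})\big]^J .
\]
Letting $J\to\infty$, we obtain $L\le2e\tau(1+e^{\Lambda L/q})$. For $L=\lceil2e(1+e)\tau\rceil$ this forces $q\le\Lambda L$. Finally, $L\le20.3\tau+1\le23\tau$ because $\tau\ge1/2$. \qed
\end{pf}

By \eqref{eq:taubounds}, a bounded $q$-th moment requires $1-\rho(\alpha_1)\le23n_1\Lambda_1/q$. For a fixed state dimension, the mean dynamics must therefore approach marginal stability as $q$ grows.

\subsection{Strategies with loss memory}

Theorem \ref{thm:first} fails for $D=1$, as Section 5 shows. The next result states that a limit of the same order then appears along the string.

\begin{theorem}\label{thm:string}
Consider independent links and any loss memory $D$. Let the followers, which need not be identical, be zero convergent with $\tau_i\le\tau$ and $\Lambda_i\le\Lambda$. Let the leader follow the unit ramp. If $q\ge500\,\tau\Lambda$, then for every $J\ge1$ with $2J+1\le N$,
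\begin{equation}\label{eq:growth}
\sup_k\|\zeta_{2J+1}(k)\|_q\ \ge\ \frac1{31\tau}\Big(\frac{q}{400\,\tau\Lambda}\Big)^{J}.
\end{equation}
\end{theorem}
\begin{pf}
Denote the left side of \eqref{eq:growth} by $M$. We may assume that it is finite. Put $\varrho=2\Lambda/q$ and $s=1/(5\tau)$, so that $s\le0.4$ and $\varrho\le s/50$.

\textit{Loss patterns}: We let each odd follower extrapolate during an outage, while the even follower behind it stays at rest until it sees the extrapolated position. Given integers $l_1,\dots,l_{J+1}\ge1$ and $L_1,\dots,L_J\ge D$, set
\[
t_0=0,\qquad k_j=t_{j-1}+l_j,\qquad t_j=k_j+L_j .
\]
Let $\mathcal A$ be the event that
\[
\theta_{2j-1}=0\text{ on }[k_j,k_{j+1}),\qquad\theta_{2j}=0\text{ on }[t_{j-1},t_j),\qquad j=1,\dots,J,
\]
and $\theta_{2J+1}=0$ on $[t_J,k_{J+1})$. It prescribes at most $2k_{J+1}$ losses, so \eqref{eq:holder} gives
\begin{equation}\label{eq:cost}
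\big|\mean{\zeta_{2J+1}(k_{J+1})\mid\mathcal A}\big|\le M\exp\Big(\varrho\sum_{j=1}^{J+1}l_j+\varrho\sum_{j=1}^JL_j\Big).
\end{equation}
On $\mathcal A$ we have $y_{2j}(k)=0$ for $k\le t_j$. Indeed, if $y_{2j-2}$ vanishes up to time $t_{j-1}$, so does $y_{2j-1}$, and follower $2j$ receives no nonzero sample before $t_j$. In the same way, $y_{2J+1}$ vanishes up to time $k_{J+1}$. Hence $\zeta_{2J+1}(k_{J+1})=y_{2J}(t_J+l_{J+1})$ on $\mathcal A$.

\textit{Factorization}: Let $Y_j(l)=\mean{y_{2j}(t_j+l)\mid\mathcal A}$ for $1\le l\le l_{j+1}$. The links remain independent given $\mathcal A$, and the kernel of a follower depends only on its own link. Using superscripts for the vehicle, and recalling that $L_j\ge D$, we obtain $Y_0(l)=l$ and
\[
Y_j(l)=\sum_{a=0}^{l-1}\Psi^{(2j)}_a[l-a]\sum_{l'=1}^{l_j-1}\Phi^{(2j-1)}_{L_j+a}[l_j-l']\,Y_{j-1}(l').
\]
In particular, $Y_j(l)$ does not depend on $l_{j+1},\dots,l_{J+1}$. Both sums are convolutions, so the following identity of formal power series holds:
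\begin{equation}\label{eq:factor}
\sum_{l_1,\dots,l_{J+1}\ge1}w^{l_1+\dots+l_{J+1}}\,Y_J(l_{J+1})=\frac{w}{(1-w)^2}\prod_{j=1}^JF_{j,L_j}(w),
\end{equation}
where $F_{j,L}=\sum_{a\ge0}w^a\Psi^{(2j)}_a\Phi^{(2j-1)}_{L+a}$. By \eqref{eq:cost}, the series \eqref{eq:factor} converges absolutely for $|w|\le e^{-s}$, and its modulus there is at most
\begin{equation}\label{eq:seriesbound}
M\,e^{\varrho(L_1+\dots+L_J)}(s-\varrho)^{-(J+1)} .
\end{equation}

\textit{Elimination of the headway}: Let $m=\lceil1/s\rceil\ge3$ and $L=\lceil1/\varrho\rceil$, and define
\begin{equation}\label{eq:S}
S_j=F_{j,D+L}-F_{j,D}-w^m\big(F_{j,D+L+m}-F_{j,D+m}\big).
\end{equation}
By Lemma \ref{lem:outage}, $\Psi_a=\Psi_{a-m}$ for $a\ge m+D$. Therefore $S_j$ is the finite sum
\[
S_j=\sum_{a=0}^{m+D-1}w^a\big(\Psi^{(2j)}_a-\Psi^{(2j)}_{a-m}\big)\big(\Phi^{(2j-1)}_{D+L+a}-\Phi^{(2j-1)}_{D+a}\big).
\]
At $w=1$ the last factor has value $0$ and derivative $-L$, whatever the headway. Thus $S_j(1)=0$ and
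\[
S_j'(1)=-L\sum_{a=D}^{m+D-1}\Psi_a^{(2j)}(1)=-mL .
\]
It follows that $U_j=S_j/(1-w)$ satisfies $U_j(1)=mL$. Moreover, $U_j$ is a polynomial of degree at most $n_{2j-1}+n_{2j}+m+D-2$ divided by $\det(I-w\alpha_{2j-1})\det(I-w\alpha_{2j})$.

\textit{Final estimate}: Expand $\prod_jS_j$ by means of \eqref{eq:S} and apply \eqref{eq:seriesbound} to each of the $4^J$ terms. On $|w|=e^{-s}$ this gives
\[
\Big|\frac{w}{(1-w)^2}\prod_{j=1}^JS_j(w)\Big|\le\frac{M}{s-\varrho}\Big[\frac{e^{\varrho D}(1+e^{\varrho L})(1+e^{-(s-\varrho)m})}{s-\varrho}\Big]^J .
\]
On the same circle, $se^{-s}\le|1-w|\le2$. Apply Lemma \ref{lem:walsh} to $R=\prod_jU_j$, for which $d=J(m+D-2)$ and the sum of time constants is at most $2J\tau$. We find
\[
(mL)^J\le\frac{4e^sM}{s-\varrho}\,\Gamma^J,\qquad
\Gamma=\frac{e^{s(m-1+D+4\tau)+\varrho D}(1+e^{\varrho L})(1+e^{-(s-\varrho)m})}{s(s-\varrho)} .
\]
Since $D\le\tau$ by \eqref{eq:taubounds}, we have $s(m-1+D+4\tau)\le2$ and $\varrho D\le0.004$. Also $\varrho L\le1.008$ and $(s-\varrho)m\ge0.98$. Hence
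\[
\Gamma\le\frac{e^{2.004}(1+e^{1.008})(1+e^{-0.98})}{0.98\,s^2}\le\frac{40}{s^2},\qquad
\frac{mL}{\Gamma}\ge\frac{s}{40\varrho}=\frac{q}{400\tau\Lambda}.
\]
The inequality $(s-\varrho)/(4e^s)\ge1/(31\tau)$ completes the proof. \qed
\end{pf}

As in the deterministic limitation of \cite{seiler2004}, the obstruction comes from an interpolation constraint imposed by ramp tracking. There, a time headway relaxes the constraint. Here we compare two outage lengths, and the headway cancels from the difference.

\subsection{A matching design}

Consider a homogeneous platoon with $p_i=p$, $\Lambda_i=\Lambda$ and $h_i=h\ge(1+\delta)/p$, where $\delta\in(0,1]$. Given $\tau$, set
\[
\sigma=\frac1{1+\delta/2},\qquad\lambda=\sigma p,\qquad\epsilon=\frac2\tau,\qquad\eta=\frac43\,\epsilon\Big(h-\frac1\lambda\Big).
\]
Each follower has state $x=(f,f_1,f_2)$, input $u=y_{i-1}$ and position $y=y_i$. With $+$ denoting the next time step, the strategy is
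\begin{equation}\label{eq:design}
\begin{aligned}
\nu&=4\epsilon(f-f_2)-\epsilon(f-f_1), & v&=u-f-\nu/\lambda,\\
f^+&=f+\nu+\sigma\theta v, & f_j^+&=f_j+j\epsilon(f-f_j),\quad j=1,2,\\
y&=(1-\eta)f+\tfrac\eta2(f_1+f_2).
\end{aligned}
\end{equation}
This is a loop of the type considered in \cite{gordon2022}, with scalar channel input $v$. The plant $1/(z-1)$ used in the examples of that paper realizes it with the control signal $y^+-y$, which is known at the current step.

The state $f$ tracks the predecessor, and $\nu$ is a slow speed estimate that carries the vehicle through outages. The scaling of $\nu$ in $v$ removes it from the mean dynamics. Rescaling by the success probability to prescribe the mean dynamics is an idea also used in \cite{acciani}.

\begin{theorem}\label{thm:design}
For every $\delta\in(0,1]$ there is $\gamma=\gamma(\delta)\in(0,1/100]$ with the following property. Let $p\in(0,1)$, $h\ge(1+\delta)/p$, $\tau\ge2h/\gamma$ and $q=\gamma\tau\Lambda$. Then $q\ge2$, and the follower \eqref{eq:design} is zero convergent with total time constant at most $\tau$. Moreover, if the leader acceleration $a_0(k)=y_0(k)-2y_0(k-1)+y_0(k-2)$ is deterministic and square summable, then $\mean{\zeta_i(k)^2}\to0$ for each $i$, and
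\begin{equation}\label{eq:tail}
\sup_{i,k}\mean{|\zeta_i(k)|^q}\le C,\qquad\prob{\sup_{i,k}|\zeta_i(k)|>t}\le Ct^{-q}\quad(t>0).
\end{equation}
The constant $C$ depends neither on $N$ nor on the spatial correlation of the links.
\end{theorem}

The proof rests on a dissipation inequality for one vehicle. For $q\ge2$ let $\phi(x)=|x|^q$, and denote its Jensen gap by
\[
\mathcal J_t(x,x')=(1-t)\phi(x)+t\phi(x')-\phi\big((1-t)x+tx'\big)\ge0,\qquad t\in[0,1].
\]
Define
\[
V=\frac{\phi(f)}\lambda+\sum_{j=1}^2\frac{\eta\,\phi(f_j)}{2j\epsilon},\qquad
\mathcal G=\mathcal J_\sigma(f,u)+\frac12\sum_{j=1}^2\mathcal J_\eta(f,f_j),\qquad\chi=\frac\theta p-1 .
\]
For any $\gamma\le1/100$, the conditions on $h$ and $\tau$ in Theorem \ref{thm:design} imply
\begin{equation}\label{eq:params}
\epsilon\le\frac\gamma h\le\frac1{100},\qquad\frac{2\delta\epsilon}{3p}\le\eta\le\frac12,\qquad\sigma\ge\frac23,\qquad2(1-\sigma)\ge\frac{2\delta}3 .
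\end{equation}

\begin{lemma}\label{lem:dissipation}
There is $\gamma(\delta)\in(0,1/100]$ such that the following holds for $p,h,\tau$ as in Theorem \ref{thm:design} and $2\le q\le\gamma\tau\Lambda$. Given real numbers $u,f,f_1,f_2,g$, define $\nu$, $y$ and $f_j^+$ by \eqref{eq:design}, and let
\begin{equation}\label{eq:forced}
f^+=f+\sigma\theta(u-f)+\chi(g-\nu).
\end{equation}
Then, for a constant $C_0$ that depends only on $\delta,p,\tau,q$,
\begin{equation}\label{eq:dissipation}
\mean{V^+}\le V+|u|^q-|y|^q-\tfrac14\mathcal G+C_0\,g^2\big(|u|^{q-2}+|f|^{q-2}+|g|^{q-2}\big),
\end{equation}
where $V^+$ is the value of $V$ at the next state and $0^0=1$.
\end{lemma}
\begin{pf}
See \ref{app:dissipation}.
\end{pf}

We now prove Theorem \ref{thm:design} with this $\gamma$.

\begin{pf}
Since $\Lambda\ge p$, we have $q\ge2hp\ge2$.

\textit{Mean}: The variable $\theta_i(k)$ is independent of all the states at time $k$. Hence, for any spatial correlation, $\mu_f^+=\mu_f+\lambda(\mu_u-\mu_f)$. The eigenvalues of $\alpha$ are $1-\lambda$, $1-\epsilon$ and $1-2\epsilon$, and the total time constant is $1/\lambda+3\tau/4\le h+3\tau/4\le\tau$. The mean transfer functions from $u$ to $y$ and from $u$ to $v$ are
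\[
T(z)=\frac{\lambda}{z-1+\lambda}\Big(1-\eta+\frac\eta2\sum_{j=1}^2\frac{j\epsilon}{z-1+j\epsilon}\Big),\qquad
M_b(z)=\frac{(z-1)^3}{(z-1+\lambda)(z-1+\epsilon)(z-1+2\epsilon)} .
\]
For $|z|=1$ and $0<r<1$ we have $|z-1+r|^2=r^2+(1-r)|z-1|^2$. The second factor of $T$ therefore has modulus at most one, and
\[
1-|T|^2\ge\frac{(1-\lambda)|z-1|^2}{|z-1+\lambda|^2},\qquad
\frac{|M_b|^2}{|z-1|^4}\le\frac{|z-1|^2}{4\epsilon^4|z-1+\lambda|^2}.
\]
Since $\mu_{v_i}=M_bT^{i-1}y_0$, Parseval's identity and a geometric sum over $i$ give
\begin{equation}\label{eq:summable}
\sum_{i,k}\mu_{v_i}(k)^2\le\frac1{4\epsilon^4(1-\lambda)}\sum_ka_0(k)^2 .
\end{equation}
Next, $T(1)=1$ and $T'(1)=-h$ by the choice of $\eta$. Thus $M_a=1-(1+h-h/z)T$ has at least two zeros at $z=1$. As $\mu_{\zeta_i}=M_aT^{i-1}y_0$ and $|T|\le1$, the sums $\sum_k\mu_{\zeta_i}(k)^2$ are bounded uniformly in $i$. The mean errors are then uniformly bounded, and each tends to zero.

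\textit{Fluctuations}: The centered state $\bar x_i$ obeys the recursion of Lemma \ref{lem:dissipation}, with $u=\bar y_{i-1}$ and the deterministic forcing $g_i(k)=\lambda\mu_{v_i}(k)$. Let $W(k)=\sum_{i=1}^NV(\bar x_i(k))$, and let $\mathcal F_k$ be generated by all losses before time $k$. By convexity and \eqref{eq:params}, $|\bar f_i|^q\le W$ and $|\bar y_i|^q\le W$.

Apply \eqref{eq:dissipation} to each follower, conditionally on $\mathcal F_k$. This uses only the marginal law of $\theta_i(k)$. On summing over $i$, the terms $|u|^q-|y|^q$ telescope, and $\bar y_0=0$. The $g_i(k)$ are uniformly bounded by \eqref{eq:summable}, so
\begin{equation}\label{eq:super}
\mean{1+W(k+1)\mid\mathcal F_k}\le\Big(1+C_1\sum_ig_i(k)^2\Big)\big(1+W(k)\big)-\frac14\sum_i\mathcal G_i(k),
\end{equation}
where $C_1$ is independent of $N$ and of the correlation. By \eqref{eq:summable}, the products $\pi(k)=\prod_{t<k}(1+C_1\sum_ig_i(t)^2)$ have an upper bound $C_2$ with the same independence. The process $(1+W(k))/\pi(k)$ is a nonnegative supermartingale starting at $1$. Hence $\mean{W(k)}\le C_2$, and the maximal inequality for nonnegative supermartingales gives $\prob{\sup_kW(k)\ge t}\le C_2/t$. Since $|\bar\zeta_i(k)|\le(2+h)W(k)^{1/q}+hW(k-1)^{1/q}$ and the means are bounded, \eqref{eq:tail} follows.

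\textit{Convergence to zero}: Inequality \eqref{eq:super} also holds with exponent $2$ in place of $q$. Taking expectations and summing over $k$ gives $\sum_k\mean{\sum_i\mathcal G_i(k)}<\infty$. For this exponent, $\sum_i\mathcal G_i$ is a quadratic form in the centered platoon state. It vanishes only if $u=f=f_1=f_2$ for every follower. As $\bar y_0=0$, it is positive definite. All variances therefore tend to zero, and so does $\mean{\zeta_i(k)^2}$. The case of the unit ramp with $i=1$ shows that the follower is zero convergent. \qed
\end{pf}

The design gives $M_b$ three zeros at $z=1$, one more than \cite{gordon2022} asks for zero convergence. The extra zero is what makes \eqref{eq:summable} summable over the vehicles.

\begin{corollary}\label{cor:exponent}
Consider independent links with a common success probability $p$, and a common headway $h$. Let $\kappa^*$ be the supremum of the tail exponent over all strings of zero convergent followers \eqref{eq:model} with $\tau_i\le\tau$, of any state dimensions and any loss memory. If $\delta\in(0,1]$, $h\ge(1+\delta)/p$ and $\tau\ge2h/\gamma(\delta)$, then
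\[
\gamma(\delta)\,\tau\log\frac1{1-p}\ \le\ \kappa^*\ \le\ 500\,\tau\log\frac1{1-p}.
\]
\end{corollary}
\begin{pf}
For the upper bound, take $q=500\tau\Lambda$ in \eqref{eq:growth} and let $J\to\infty$. For the lower bound, let $N\to\infty$ in \eqref{eq:tail} and integrate the tail. \qed
\end{pf}

In this range, a larger headway, more states, heterogeneity and loss memory can together improve on \eqref{eq:design} by at most the factor $500/\gamma(\delta)$, as long as $\tau$ is kept fixed.

\section{Examples}

The following analytical examples clarify the role of the hypotheses. In each of them the followers are identical, $p_i=p$, and the leader follows the unit ramp.

\subsection{A strategy with non-zero stationary variance}
Consider the hold strategy $y_i(k+1)=\theta_i(k)y_{i-1}(k)+(1-\theta_i(k))y_i(k)$, for which $\alpha=1-p$. Tracing receptions backwards gives $y_i(k)=\max\{k-\Sigma,0\}$, where $\Sigma$ is a sum of $i$ geometric variables with parameter $p$. Hence $\sup_k\|\zeta_i(k)\|_q\le C_q\,i$ for every $q$, with $C_q$ independent of $i$. Zero convergence therefore cannot be replaced by $\rho(\alpha)<1$ alone in Theorem \ref{thm:first} or in Theorem \ref{thm:string}.

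\subsection{One bit of loss memory}
Let $u=y_{i-1}$ and $v=u-\hat y$, and consider the follower with $D=1$ given by
\[
\hat\nu(k+1)=\hat\nu(k)+\theta(k)\theta(k-1)v(k),\qquad
\hat y(k+1)=\hat y(k)+\theta(k)v(k)+\hat\nu(k+1),\qquad y=\hat y-h\hat\nu .
\]
If $k\ge1$ and $\theta(k-1)=\theta(k)=1$, then $\hat\nu(k+1)=u(k)-u(k-1)$ and $\hat y(k+1)=2u(k)-u(k-1)$. With zero input, any initial state thus grows at most linearly and is erased by two consecutive receptions. Hence $\rho(\alpha)<1$.

Once its predecessor moves permanently at unit speed, the follower has zero error shortly after its next two consecutive receptions, and from then on. The last time at which $\zeta_i\ne0$ is therefore bounded by a sum of $i$ waiting times with geometric tails. Starting from rest, we also have $|y(k)|\le(1+2h+2k)\max_{t<k}|u(t)|$, and so $|y_i(k)|\le k(1+2h+2k)^i$. It follows that $\sup_k|\zeta_i(k)|$ has finite moments of all orders for each fixed $i$. By dominated convergence the follower is zero convergent.

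Thus no platoon of fixed length shows a moment instability. With independent links, Theorem \ref{thm:string} nevertheless applies, and the high moments grow at least exponentially with the length.

\subsection{A time-varying Kalman filter}
Kalman gains depend on the whole loss history, so Theorem \ref{thm:string} does not cover them. For the standard constant-velocity filter and independent links, a direct argument shows that $\kappa$ is still finite. Let the filter use the model matrix $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, a process covariance $Q>0$ and a positive variance for the position measurement. It starts at $k=-1$ from the zero estimate. Let $y=\hat y-h\hat\nu$, where $(\hat y,\hat\nu)$ is the one-step prediction of the predecessor's position and speed.

After two consecutive receptions the filter covariance is bounded by a constant, since those two samples alone give an estimator with bounded covariance. After $L$ further prediction steps, its first column is $(Q_{22}L^3/3+O(L^2),\,Q_{22}L^2/2+O(L))$. A reception at that time has gain $(1+O(L^{-1}),\,3/(2L)+O(L^{-2}))$.

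For $i=1,\dots,J$, let link $i$ deliver at the times $(i-1)L-1$, $(i-1)L$ and $iL$, and lose every other packet in $[(i-1)L-1,(i+1)L)$. Let link $J+1$ lose every packet in $[JL,(J+1)L)$. By induction, vehicle $i$ is at rest up to time $iL$, and for $i\le J$,
\[
y_i((i+1)L)=\big(\tfrac52+O(L^{-1})\big)\,y_{i-1}(iL).
\]
Fix $L$ so large that this factor is at least $2$. Then $\zeta_{J+1}((J+1)L)\ge2^J$ on an event of probability at least $\pi_0^{J+1}$, where $\pi_0=p^3(1-p)^{2L}$. Hence $\kappa\le\log_2(1/\pi_0)<\infty$.

\section{Conclusions and future work}

We have studied how far mean square guarantees extend for zero convergent linear followers that rely on a lossy position link. Without loss memory, bounded moments stop at order $O(\tau\Lambda)$ at the first follower. With finite loss memory and independent links, they stop at the same order along the string. For $h\ge(1+\delta)/p$ and sufficiently large $\tau/h$, a three-state strategy reaches this order under every spatial correlation. Within this class, lighter error tails must be paid for with slower dynamics or better links.

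We have not optimized the constants, and the gap between $\gamma(\delta)$ and the constants in the limits is large. Finding the exact constant remains open. So do the extensions of Theorem \ref{thm:string} to arbitrary spatial correlation and to general gains with unbounded loss memory. Nonlinear strategies and followers with on-board range sensors are not covered by our limits.

\begin{thebibliography}{99}

\bibitem{acciani} F. Acciani, P. Frasca, G. Heijenk and A. Stoorvogel. Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication. arXiv:1905.04779.

\bibitem{aguilera2026} F. Aguilera, V. Jaque, A. A. Peters and A. I. Maass. Expected string stability of human-led vehicle platoons under stochastic communication delays. arXiv:2606.06406.

\bibitem{gordon2021} M. A. Gordon, F. J. Vargas and A. A. Peters. Comparison of simple strategies for vehicular platooning with lossy communication. \emph{IEEE Access}, 9, 2021.

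\bibitem{gordon2022} M. A. Gordon, F. J. Vargas and A. A. Peters. Mean square stability conditions for platoons with lossy inter-vehicle communication channels. arXiv:2205.14582.

\bibitem{kesten1973} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem{maass2024} A. I. Maass, F. J. Vargas, A. A. Peters and J. I. Yuz. Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses. arXiv:2403.11043.

\bibitem{mo2012} Y. Mo and B. Sinopoli. Kalman filtering with intermittent observations: tail distribution and critical value. \emph{IEEE Transactions on Automatic Control}, 57(3), 2012.

\bibitem{pezzutto2019} M. Pezzutto, L. Schenato and S. Dey. Heavy-tails in Kalman filtering with packet losses. \emph{European Journal of Control}, 50:62--71, 2019.

\bibitem{qin2017} W. B. Qin, M. M. Gomez and G. Orosz. Stability and frequency response under stochastic communication delays with applications to connected cruise control design. \emph{IEEE Transactions on Intelligent Transportation Systems}, 18(2), 2017.

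\bibitem{seiler2004} P. Seiler, A. Pant and K. Hedrick. Disturbance propagation in vehicle strings. \emph{IEEE Transactions on Automatic Control}, 49(10), 2004.

\bibitem{smithbamieh} R. S. Smith and B. Bamieh. Stochasticity in feedback loops: great expectations and guaranteed ruin. arXiv:1912.08267.

\bibitem{smithseiler} S. C. Smith and P. Seiler. Estimation with lossy measurements: jump estimators for jump systems. \emph{IEEE Transactions on Automatic Control}, 48(12), 2003.

\bibitem{vargas2024} F. J. Vargas, M. A. Gordon, A. A. Peters and A. I. Maass. On stochastic string stability with applications to platooning over additive noise channels. arXiv:2403.05718.

\bibitem{walsh} J. L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.

\end{thebibliography}

\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma \ref{lem:outage}}\label{app:outage}
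By \eqref{eq:zeta}, $\tilde y(0)=h$ and $(1+h)\tilde y(k)=h\tilde y(k-1)-\zeta(k)$ for $k\ge1$. Hence
\[
\|\tilde y(k)\|_q\le\frac h{1+h}\|\tilde y(k-1)\|_q+\frac1{1+h}\|\zeta(k)\|_q ,
\]
which proves the first statement.

Apply a unit impulse at time $-l$. The vector $\mathbf m(-l+1)=\mathbf b$ does not depend on $l$, and $\mathbf m(0)=\alpha^{l-1}\mathbf b$ by \eqref{eq:alpha}. Given an outage on $[0,L)$, the mean of $y(L)$ is a fixed linear function of $\mathbf m(0)$. Thus $\Phi_L[l]=\mathbf c_L\alpha^{l-1}\mathbf b$ for a row vector $\mathbf c_L$. Similarly, given an outage on $[-D,0)$, an impulse at time $a$ produces a vector $\mathbf m(a+1)=\mathbf b_a$, which then evolves by \eqref{eq:alpha}. Thus $\Psi_a[l]=\mathbf c_0\alpha^{l-1}\mathbf b_a$. Summing the series gives
\[
\Phi_L=w\,\mathbf c_L(I-w\alpha)^{-1}\mathbf b,\qquad\Psi_a=w\,\mathbf c_0(I-w\alpha)^{-1}\mathbf b_a ,
\]
and Cramer's rule proves the second statement.

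Behind the unit ramp, stationarity and the exponential decay of $\Phi_L[t]$ give, as $l\to\infty$,
\[
\mean{y(l+L)\mid\theta=0\text{ on }[l,l+L)}=\sum_{t=1}^l(l-t)\Phi_L[t]=l\,\Phi_L(1)-\Phi_L'(1)+o(1).
\]
The conditioning event has a fixed positive probability. By \eqref{eq:holder} and the first statement, the same quantity equals $l+L-h+o(1)$. Hence $\Phi_L(1)=1$ and $\Phi_L'(1)=h-L$. Finally, for $a\ge D$ the kernel $K(a+l,a)$ is independent of the losses at negative times, so $\Psi_a=\Phi_0$. \qed

\subsection{Proof of Lemma \ref{lem:walsh}}\label{app:walsh}
Let $r=e^{-s}$, and let $\lambda_j^*$ be the complex conjugate of $\lambda_j$. The function
\[
P(w)\Big(\frac rw\Big)^d\prod_{j=1}^n\frac r{w-r^2\lambda_j^*}
\]
is analytic in $|w|\ge r$, including at infinity. On $|w|=r$ we have $|w-r^2\lambda_j^*|=r|1-\lambda_jw|$, so its modulus there is $|R(w)|$. The maximum principle at $w=1$ gives
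\[
|R(1)|\le r^{-d}\prod_{j=1}^n\frac{|1-r^2\lambda_j|}{r|1-\lambda_j|}\ \max_{|w|=r}|R(w)| .
\]
With $t=1/|1-\lambda_j|$, the $j$-th factor equals
\[
\Big|r+\frac{r^{-1}-r}{1-\lambda_j}\Big|\le\cosh s+2t\sinh s\le e^{2ts}.
\]
The last step compares Taylor coefficients and uses $2t\ge1$. \qed

\subsection{Proof of Lemma \ref{lem:dissipation}}\label{app:dissipation}

\textit{Estimates for the Jensen gap}: The map $t\mapsto\mathcal J_t$ is concave and vanishes at $0$ and $1$. This fact and Clarkson's inequality give, respectively,
\begin{equation}\label{eq:J1}
\mathcal J_t\ge2\min\{t,1-t\}\,\mathcal J_{1/2},\qquad\mathcal J_{1/2}(x,x')\ge\Big|\frac{x-x'}2\Big|^q .
\end{equation}
With $\Delta=|x-x'|$ we also have
\[
\mathcal J_t(x,x')=\Delta^2\int_0^1\min\{r(1-t),t(1-r)\}\,\phi''\big(x+r(x'-x)\big)\,dr .
\]
Suppose that $|x|\ge1-1/q$. Within distance $1/(2q)$ of $x$,
\[
\phi''\ge\frac{q^2}2\Big(1-\frac3{2q}\Big)^{q-2}\ge\frac{q^2}2e^{-3/2}\ge\frac{q^2}9 .
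\]
For $r,t\le1/2$ the kernel in the integral is at least $\min\{r,t\}/2$. Restricting the integral to $[0,X]$, we find that for $t,X\le1/2$ and $X\Delta\le1/(2q)$,
\[
\mathcal J_t(x,x')\ge\frac{q^2\Delta^2}{36}\,X\min\{X,t\}.
\]
Take $X=1/(8q)$, and then $X=\frac12\min\{1,1/(q\Delta)\}$. Still assuming $|x|\ge1-1/q$, we obtain
\begin{align}
\mathcal J_t(x,x')&\ge\frac{\min\{1,qt\}\,\Delta^2}{2304}\qquad(\Delta\le4,\ t\le1/2),\label{eq:J2}\\
\mathcal J_{1/2}(x,x')&\ge\frac{\min\{1,q\Delta\}^2}{144}.\label{eq:J3}
\end{align}
If $\max\{|x|,|x'|\}=1$, then $|\phi'(x)-\phi'(x')|\le2q\min\{1,q\Delta\}$. By \eqref{eq:J3} and the symmetry of $\mathcal J_{1/2}$,
\begin{equation}\label{eq:J4}
|\phi'(x)-\phi'(x')|\le24q\sqrt{\mathcal J_{1/2}(x,x')} .
\end{equation}
The two sides are homogeneous of degrees $q-1\ge q/2$, so \eqref{eq:J4} holds whenever $|x|,|x'|\le1$.

\textit{The averaging part}: Let $f^\circ=f+\sigma\theta(u-f)$. Then
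\[
\frac{\mean{\phi(f^\circ)}-\phi(f)}{\lambda}=\phi(u)-\phi(f)-\frac{\mathcal J_\sigma(f,u)}{\sigma}.
\]
By convexity, $\phi(f_j^+)-\phi(f_j)\le j\epsilon(\phi(f)-\phi(f_j))$ and
\[
(1-\eta)\phi(f)+\frac\eta2\sum_j\phi(f_j)\ge\phi(y)+\frac12\sum_j\mathcal J_\eta(f,f_j).
\]
Combining these three relations and using $\sigma\le1$, we get
\begin{equation}\label{eq:base}
\mean{V^+}\le V+\phi(u)-\phi(y)-\mathcal G+E,\qquad
E=\frac1\lambda\mean{\phi\big(f^\circ+\chi(g-\nu)\big)-\phi(f^\circ)} .
\end{equation}

\textit{The remainder}: Let $d=\max\{|f-f_1|,|f-f_2|,|g|/\epsilon\}$, so that $|g-\nu|\le6\epsilon d$. Inequality \eqref{eq:dissipation} is homogeneous of degree $q$ and is trivial when all the variables vanish. We may therefore assume that
\begin{equation}\label{eq:normal}
\max\{|u|,|f|,d/4\}=1 .
\end{equation}
Then $|f^\circ|\le1$ and $q|g-\nu|\le24q\epsilon\le48\gamma\Lambda\le\Lambda/2$. Taylor's formula gives
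\[
E\le\frac{6\epsilon d}\lambda\,\big|\mean{\chi\phi'(f^\circ)}\big|+\frac{18q^2\epsilon^2d^2}\lambda\,\mean{\chi^2e^{\Lambda|\chi|/2}} .
\]
Since $\Lambda\le p/(1-p)$,
\[
\mean{\chi^2e^{\Lambda|\chi|/2}}\le\sqrt{1-p}+\sqrt e\,\frac{(1-p)^2}p\le\frac{3\sqrt{1-p}}p .
\]
By the monotonicity of $\phi'$, together with \eqref{eq:J4}, \eqref{eq:J1} and \eqref{eq:params},
\[
\big|\mean{\chi\phi'(f^\circ)}\big|=(1-p)\big|\phi'(f+\sigma(u-f))-\phi'(f)\big|\le24(1-p)q\sqrt{\frac{3\mathcal G}{2\delta}} .
\]
Put $\beta=q\epsilon/p$. As $\lambda\ge2p/3$, we conclude that
\begin{equation}\label{eq:remainder}
E\le216(1-p)\beta d\sqrt{\frac{3\mathcal G}{2\delta}}+81\sqrt{1-p}\,\beta^2d^2
\le\frac{\mathcal G}2+C_\delta\sqrt{1-p}\,\beta^2d^2 ,
\end{equation}
where $C_\delta$ depends only on $\delta$. It remains to bound the last term.

Suppose first that $d=|g|/\epsilon$. That term is then at most $C_\delta(q/p)^2g^2$. By \eqref{eq:normal}, we may multiply it by $\max\{|u|,|f|,|g|/(4\epsilon)\}^{q-2}=1$. It is therefore bounded by the last term of \eqref{eq:dissipation}, for a suitable $C_0$.

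Suppose instead that $d=|f-f_j|$ for some $j$. We claim that
\begin{equation}\label{eq:coercive}
\mathcal G\ge c_\delta\min\{1,\beta\}\,d^2
\end{equation}
for some $c_\delta>0$ that depends only on $\delta$. Note that $q\eta\ge2\delta\beta/3$ by \eqref{eq:params}, and that $d\le4$. By \eqref{eq:normal}, one of three cases occurs.
\begin{enumerate}
\item If $d=4$, then \eqref{eq:J1} gives $\mathcal J_\eta(f,f_j)\ge2\eta\,2^q\ge q\eta d^2/4$.
\item If $|f|\ge1-1/q$, then \eqref{eq:J2} gives $\mathcal J_\eta(f,f_j)\ge\min\{1,q\eta\}d^2/2304$.
\item If $|u|=1$ and $|f|<1-1/q$, then \eqref{eq:J1} and \eqref{eq:J3} give $\mathcal J_\sigma(f,u)\ge\delta/216\ge\delta d^2/3456$.
\end{enumerate}
This proves \eqref{eq:coercive}. Now $\beta\le2\gamma\Lambda/p$, $\Lambda/p\ge1$ and $2\gamma\le1$. Hence
\[
C_\delta\sqrt{1-p}\,\beta^2d^2\le\frac{C_\delta}{c_\delta}\sqrt{1-p}\,\max\{\beta,\beta^2\}\,\mathcal G
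\le\frac{2\gamma C_\delta}{c_\delta}\sqrt{1-p}\,\Big(\frac\Lambda p\Big)^2\mathcal G .
\]
The function $\sqrt{1-p}\,(\Lambda/p)^2$ is bounded on $(0,1)$. We can thus choose $\gamma$, depending only on $\delta$, so that the right side is at most $\mathcal G/4$. In both situations, \eqref{eq:base} and \eqref{eq:remainder} give \eqref{eq:dissipation}. \qed

\end{document}
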